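\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\mathrm{NP}}
\DeclareMathOperator{\suf}{suf}
\DeclareMathOperator{\key}{key}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\main}{main}
\DeclareMathOperator{\probe}{probe}

\title{Trading States for Statistical Tolerance in Probabilistic Finite State Learning: Hardness, Algorithms and a Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the approximation of causal states from a finite symbol sequence. Paulson and Griffin showed that it is $\NP$-hard to group the histories of length $L$ into the fewest statistically consistent states with unifilar transitions, and they left the approximation of this problem open. We allow an algorithm to use $B$ times the minimum number of states and to enlarge the tolerance of the statistical test by a factor $s$. For data in which every history occurs, and for $B\ge L^2$, we show that the complexity is governed by the product $\log s\cdot\log B$. The problem is $\NP$-hard, even on binary data, when this product is at most $cL$. It has a deterministic polynomial time algorithm when the product is at least $CL\log L$. Thus, with $n$ histories, the best factor achievable in both criteria is $2^{(\log n)^{1/2+o(1)}}$ unless $\mathrm{P}=\NP$. We also show that this barrier comes from requiring states to be sets of histories of length $L$: a general unifilar machine with no more states than the optimum and tolerance factor $L$ can be found in polynomial time.
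\end{abstract}

\section{Introduction}

Computational mechanics describes a process by grouping together the pasts that predict the same future. The groups are called causal states, and they form the smallest unifilar model of the process, its $\epsilon$-machine \cite{CY89,SC01}. Unifilar means that the current state and the next symbol determine the next state. Because the size of this machine is read as a measure of structure in the process, an inference procedure should avoid creating states that the data do not require.

The best known procedure is the CSSR algorithm \cite{SSC02,SS04}. It groups histories of length at most $L$ by testing their next-symbol distributions for equality, and then splits the groups until the transitions are unifilar. With exact probabilities, equality is transitive and the smallest grouping is easy to compute. With a finite sample, passing a test is not transitive. Paulson and Griffin \cite{PG15} formulated the resulting optimization problem, called the Minimum State Deterministic pFSA (MSDpFSA) Problem. They showed it to be $\NP$-hard using an alphabet that grows with the instance, gave exact algorithms, and proposed the study of approximation as future work.

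There are two things one might give up in exchange for an efficient algorithm. The first is the exact minimum number of states. The second is the exact cutoff of the test, which is a convention. A hardness result that disappears when the cutoff is doubled says little to someone who can collect more data. We therefore relax both and ask how much of each must be given up.

Several related problems have been studied. Finding a smallest automaton consistent with labeled words is $\NP$-hard \cite{Gold78} and hard to approximate \cite{PW93,CLN14}, also for prefix-closed binary samples \cite{DYS26}. Those results rely on words whose labels are missing, and they have no tolerance parameter. Even-Dar and Mansour \cite{EM03} prove hardness and give a bicriteria algorithm for approximately equivalent Markov decision processes, and we adopt their bicriteria viewpoint. Kiefer and Tang \cite{KT21} show that finding a smallest approximate bisimulation quotient of a labeled Markov chain is $\NP$-hard. Their algorithms have proved error bounds, while the size of the output is assessed experimentally. On the statistical side, Wieczy\'nski \cite{W26} proves stable recovery of $\epsilon$-machines whose states are well separated, leaving practical algorithms open. We know of no earlier nontrivial approximation guarantee for MSDpFSA, and of no hardness result for it that survives a large change of tolerance.

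In this paper we locate the boundary of tractability to within a factor $\log L$ in an exponent. A factor $B$ in the number of states can be had with a tolerance factor $L^{O(L/\log B)}$, and a tolerance factor $2^{\Omega(L/\log B)}$ is necessary unless $\mathrm{P}=\NP$. The lower bound uses a gadget that forces any machine with few states to double its error again and again. The algorithm clusters suffixes at a few selected lengths, in such a way that the clusterings of overlapping windows rarely interfere. We then show that a simple algorithm avoids the lower bound by producing a unifilar machine that need not be a partition of the histories.

\section{Notation and Preliminaries}

Let $\A$ be a fixed alphabet with $q\ge2$ symbols. Logarithms are to base two unless marked. A \emph{history} is an element of $W=\A^L$, and $n=|W|=q^L$. We write $\suf_i(u)$ for the last $i$ symbols of a word $u$. The history reached from $w$ on reading the word $v$ is
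\[
w\cdot v=\suf_L(wv).
\]

The input consists of $L$ and a sequence $\mathbf y\in\A^*$. Throughout, we assume that $\mathbf y$ is \emph{complete}: every history occurs in it followed by some symbol. In particular $|\mathbf y|>n$, so time polynomial in $n$ is polynomial in the input length. If $\#(u)$ counts the occurrences of $u$ in $\mathbf y$, the empirical next-symbol distribution of $w$ is
\[
\hat p(a\mid w)=\frac{\#(wa)}{\sum_{a'\in\A}\#(wa')}.
\]

A symmetric, polynomial time two-sample test defines the \emph{compatibility graph} on $W$. Two histories are adjacent when the test does not reject equality of their next-symbol distributions. Let $d(w,w')$ be the distance in this graph, with $d=\infty$ between different components. Our algorithms work for every such graph. Our hardness result holds for each of the following \emph{standard tests}:
\begin{enumerate}
\item Pearson's $\chi^2$ test with a fixed positive rational critical value;
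\item the two-sample Kolmogorov--Smirnov test with a fixed positive rational critical value for the normalized statistic;
\item the threshold test, which accepts when the total variation distance is at most a number $\varepsilon$ given with the input.
\end{enumerate}

A partition of $W$, with equivalence relation $\equiv$, is \emph{unifilar} if
\[
w\equiv w'\implies w\cdot a\equiv w'\cdot a\qquad\text{for all }a\in\A.
\]
Its classes are called \emph{states}. On complete data, MSDpFSA asks for a unifilar partition with the fewest states in which every state is a clique of the compatibility graph \cite{PG15}. We denote this minimum by $\OPT$.

\section{Bicriteria Formulation}

\begin{definition}[Relaxed MSDpFSA Problem]
The \emph{stretch} of a partition of $W$ is the largest value of $d(w,w')$ over pairs of histories in the same state. An \emph{$(s,B)$-approximation} is a unifilar partition with stretch at most $s$ and at most $B\cdot\OPT$ states.
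\end{definition}

\begin{remark}
The original problem is the case $s=B=1$. For the threshold test, stretch $s$ guarantees that the next-symbol distributions within a state differ by at most $s\varepsilon$. The resolution of a test scales as the inverse square root of the sample size, so informally, stretch $s$ costs a factor $s^2$ in data.
\end{remark}

Below, $s=s(L)$ and $B=B(L)$ are integer valued functions computable in time polynomial in $2^L$. The next two sections prove the two parts of our main result.

\begin{theorem}\label{thm:main}
Let $s\ge2$ and $B\ge L^2$, and put $c=1/1200$ and $C=15\log q$.
\begin{enumerate}
\item If $\log s\cdot\log B\le cL$ for all large $L$, then no polynomial time algorithm computes an $(s,B)$-approximation unless $\mathrm P=\NP$. This holds for complete binary sequences and each standard test.
\item If $\log s\cdot\log B\ge CL\log L$ for all large $L$, then an $(s,B)$-approximation can be computed in deterministic polynomial time, for every complete sequence and every test.
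\end{enumerate}
\end{theorem}

\section{Computational Complexity of the Relaxed Problem}\label{sec:hard}

We reduce from graph coloring, using the following theorem of Zuckerman \cite{Z07}: for every $\delta>0$ it is $\NP$-hard to approximate the chromatic number of an $m$-vertex graph within a factor $m^{1-\delta}$. As in earlier reductions for automata \cite{Zhang20,DYS26}, the machine reads the name of a vertex and later the name of an edge, so that merging adjacent vertices causes an error. Here that error is only a constant multiple of the tolerance, and the task is to amplify it.

The proof has three stages. (i) We show that an integer table on the histories can be realized by a data sequence. (ii) We place three functions of a common record in overlapping windows of such a table. (iii) We choose these functions so that a small machine must double its error in each of many rounds. In this section $\A=\{0,1\}$.

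\subsection{Realizing a Table by a Sequence}

\begin{lemma}\label{lem:realize}
Fix a standard test and let $L$ be large. Given $f:W\to\mathbb Z\cap[-n,n]$, one can construct in time polynomial in $n$ a complete binary sequence, and a value $\varepsilon$ if the test needs one, such that distinct histories $w,w'$ are compatible exactly when $|f(w)-f(w')|\le2$.
\end{lemma}

The sequence is an Euler tour whose transition counts imitate a slightly biased coin. The calculation is in the Appendix. From now on we work with the table $f$.

\subsection{Records in Overlapping Windows}

Let $L=2\ell+5$, and call a word of $\{0,1\}^\ell$ a \emph{record}. For a word $u=u_1\cdots u_j$ put $\enc(u)=u_10u_20\cdots u_j0$. A record $u$ gives three histories:
\begin{align*}
\main(u)&=110\,\enc(u)\,00,\\
\probe_\sigma(u)&=\sigma0\,110\,\enc(u),\qquad\sigma\in\{0,1\}.
\end{align*}
The three kinds differ in their first two symbols. They are linked by the identity
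\begin{equation}\label{eq:shift}
\probe_\sigma(u)\cdot00=\main(u).
\end{equation}
Given integer valued functions $F,F_0,F_1$ on records, let $[F,F_0,F_1]$ be the table with value $F(u)$ at $\main(u)$, value $F_\sigma(u)$ at $\probe_\sigma(u)$, and value zero elsewhere.

If $F$ is a function on words of a fixed length and $u$ is a prefix, the \emph{residual} $F^u$ is the function $\bar u\mapsto F(u\bar u)$. The \emph{width} of a pair $(F,F')$ is the maximum over $i$ of the number of distinct pairs $(F^u,F'^u)$ with $|u|=i$.

\begin{lemma}\label{lem:embed}
If $(G,F_0)$ and $(G,F_1)$ have width at most $K'$, then $g=[G,F_0,F_1]$ is constant on the states of some unifilar partition with at most $64LK'$ states.
\end{lemma}
\begin{IEEEproof}
Put $w\equiv w'$ when $g^{\suf_i(w)}=g^{\suf_i(w')}$ for all $0\le i\le L$. This partition is unifilar because $g^{ua}$ is determined by $g^u$ and $a$. The case $i=L$ shows that $g$ is constant on states.

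The residuals with $i\le4$ are determined by the last four symbols of $w$. Suppose some residual with $i\ge5$ is nonzero. Then $w$ ends in $110\nu$, where $\nu$ is a prefix of $\enc(u^*)00$ for some record $u^*$. The displayed $11$ is the last occurrence of $11$ in $w$, so $\nu$ is unique. Hence only two suffixes of length at least five can have nonzero residuals: $110\nu$, and $\sigma0110\nu$ if $w$ has such a suffix.

Let $u$ consist of the record bits contained in $\nu$. The two residuals are determined by $|\nu|$, by $\sigma$, and by $(G^u,F_\sigma^u)$. If there is no $\sigma$, then $|\nu|$ and $G^u$ suffice. The number of states is therefore at most $16(1+3LK')\le64LK'$.
\end{IEEEproof}

\subsection{The Doubling Gadget}

Let $\Gamma$ be a graph. After adding isolated vertices, we may take its vertex set to be $\{0,1\}^k$, with $k$ large. Put $m=2^k$, $\ell=16k$ and $L=32k+5$, so that $n$ is polynomial in $m$. Let $s$ and $B$ satisfy the hypothesis of Theorem \ref{thm:main}(1), and define
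\begin{gather*}
r=\lceil\log s\rceil+1,\qquad b=\lceil\log(2^9BL^2)\rceil,\\
H=2^{r+1},\qquad K=m^32^b.
\end{gather*}
Then $2\le r\le3\log s$, and $b\le3\log B$ for large $L$. Consequently
\begin{equation}\label{eq:params}
rb\le9cL\le k/4\qquad\text{and}\qquad H\ge4s.
\end{equation}

Let $\Lambda\le m$ be a power of two, which serves as a guess for the chromatic number. We divide a record into the fields
\[
x\;z_0\;\tau_0\;v\;v'\;h\;(\alpha_1z_1\tau_1\beta_1)\cdots(\alpha_rz_r\tau_r\beta_r),
\]
followed by padding. The fields $x,v,v'$ are vertices. The \emph{tags} $\tau_0,\dots,\tau_r$ are single bits. The other lengths are
\begin{gather*}
|z_0|=3k+b-\log\Lambda,\qquad |h|=3k,\\
|\alpha_t|=|z_t|=|\beta_t|=b\quad(1\le t\le r).
\end{gather*}
We call $\alpha_tz_t\tau_t\beta_t$ \emph{round} $t$. By \eqref{eq:params} the fields occupy at most $11k+1$ bits, so at least $4k\ge3k+b$ bits follow every tag.

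A record defines a counter. If $\{v,v'\}$ is an edge of $\Gamma$, set $\xi_0=1$ when $x=v$ and $\xi_0=-1$ when $x=v'$. In all other cases set $\xi_0=0$. For $1\le t\le r$ set
\begin{equation}\label{eq:counter}
\xi_t=(-1)^{\langle\alpha_t,\beta_t\rangle}\,(\xi_{t-1}+2^{t-1}),
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the inner product modulo two. Then $|\xi_t|\le2^t$, and
\begin{equation}\label{eq:interior}
|\xi_{t-1}|<2^{t-1}\implies|\xi_t|<2^t.
\end{equation}
The instance is the table $f=[F,F_0,F_1]$, where each function is zero except as follows.
\begin{enumerate}
\item $F=\xi_r$ if all tags are zero.
\item $F_0=H$ if $\tau_0=1$ and the bits immediately after $\tau_0$ repeat $z_0$.
\item $F_1=H$ if the first nonzero tag is $\tau_t$ with $t\ge1$, the counter satisfies $\xi_{t-1}=-2^{t-1}$, and the bits immediately after $\tau_t$ repeat $hz_t$.
\end{enumerate}
Since $|f|\le H\le n$, Lemma \ref{lem:realize} applies.

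The idea is as follows. At the top of the counter's range a machine must remember $\alpha_t$ but may forget $z_t$. At the bottom it must remember $z_t$ but may forget $\alpha_t$. A machine that has confused the two ends must either remember both fields or confuse the two ends of a range twice as long. The function $F_0$ makes it expensive to avoid the first confusion without coloring $\Gamma$.

\begin{proposition}\label{prop:yes}
If $\Gamma$ has a proper coloring with at most $\Lambda$ colors, then $\OPT\le2^9LK$.
\end{proposition}
\begin{IEEEproof}
Let $\varphi$ be such a coloring. Set $\tilde\xi_0=1$ if $\varphi(x)=\varphi(v)$ and $\tilde\xi_0=-1$ otherwise. Define $\tilde\xi_t$ by the recursion \eqref{eq:counter}, and define $G$ like $F$, with $\tilde\xi_r$ in place of $\xi_r$. Since $\varphi$ is proper, $\tilde\xi_0=\xi_0$ whenever $\xi_0\ne0$. Hence
\begin{equation}\label{eq:close}
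|\tilde\xi_t-\xi_t|=|\tilde\xi_0-\xi_0|\le1\qquad\text{for all }t.
\end{equation}
Thus $g=[G,F_0,F_1]$ is within $1$ of $f$ everywhere, and any set on which $g$ is constant is a clique. By Lemma \ref{lem:embed} it suffices to show that $(G,F_\sigma)$ has width at most $8K$ for each $\sigma$. Fix a prefix length and consider the prefixes $u$ of that length.

Suppose first that $u$ ends before $\tau_0$. If it ends within $x$, there are at most $m$ prefixes. Otherwise $(G^u,F_1^u)$ is determined by $x$, while $(G^u,F_0^u)$ is determined by $\varphi(x)$ and the bits of $z_0$ read so far. This gives at most $m$ and at most $\Lambda2^{|z_0|}=K$ pairs, respectively.

Now suppose that $u$ contains $\tau_0$. We distinguish four cases.

\emph{Some tag in $u$ equals one.} Then $G^u=0$. The residual $F_\sigma^u$ is either zero or $H$ times the indicator that the next bits spell a given word of length at most $3k+b$. This gives at most $2K$ pairs. In the remaining cases all tags in $u$ are zero, so $F_0^u=0$.

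\emph{The prefix ends no later than $v'$.} The pair is determined by $x$ and the bits of $vv'$ read so far. This gives at most $m^3\le K$ pairs.

\emph{The prefix extends past $v'$ and $F_\sigma^u=0$.} Let $t-1$ be the number of complete rounds in $u$. Then $G^u$ is determined by $\tilde\xi_{t-1}$ and any bits of $\alpha_t$ and $\beta_t$ read so far. This gives at most $(2^{r+1}+1)2^{2b}\le K$ pairs.

\emph{The prefix extends past $v'$, $\sigma=1$ and $F_1^u\ne0$.} Define $t$ as before. By \eqref{eq:interior} we must have $\xi_{t-1}=\pm2^{t-1}$ and $\xi_0\ne0$. Therefore $\tilde\xi_{t-1}=\xi_{t-1}$ by \eqref{eq:close}. If the sign is positive, neither residual depends on $z_t$. The pair is then determined by the bits of $h$ and $\alpha_t$ read so far and the partial sum of $\langle\alpha_t,\beta_t\rangle$, which gives at most $2K$ pairs. If the sign is negative, then $\tilde\xi_t=\xi_t=0$ for all $\alpha_t$ and $\beta_t$. The pair is then determined by the bits of $h$ and $z_t$ read so far, which gives at most $K$ pairs.

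The four cases together give at most $7K$ pairs.
\end{IEEEproof}

\begin{proposition}\label{prop:no}
Suppose a unifilar partition has $M\le2^bK/L$ states, and $|f(w)-f(w')|<H$ whenever $w\equiv w'$. Then a proper coloring of $\Gamma$ with at most $2^b\Lambda$ colors can be computed from it in polynomial time.
\end{proposition}
\begin{IEEEproof}
For a record prefix $u$, let $Q_\sigma(u)$ be the state containing the history $0^L\cdot(\sigma0110\enc(u))$. For prefixes of equal length, write $u\approx u'$ if $\main(u\bar u)\equiv\main(u'\bar u)$ for every completion $\bar u$. This is an equivalence relation, and it is preserved by appending the same bits to both sides. We claim that for $|u|=|u'|$,
\begin{equation}\label{eq:transfer}
Q_\sigma(u)=Q_\sigma(u')\implies F_\sigma^u=F_\sigma^{u'}\text{ and }u\approx u'.
\end{equation}
Indeed, unifilarity gives $\probe_\sigma(u\bar u)\equiv\probe_\sigma(u'\bar u)$ for every $\bar u$. The first conclusion follows because $F_\sigma$ takes only the values $0$ and $H$. The second follows from \eqref{eq:shift}.

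For each value of $z_0$, consider the coloring $x\mapsto Q_0(xz_0)$. The residual $F_0^{xz_0}$ determines $z_0$, so by \eqref{eq:transfer} these colorings use disjoint sets of states. One of them therefore uses at most $M/2^{|z_0|}\le2^b\Lambda$ colors, and it can be found by enumeration. It remains to show that it is proper.

Suppose instead that $Q_0(vz_0)=Q_0(v'z_0)$ for an edge $\{v,v'\}$. Fix $h\in\{0,1\}^{3k}$. A \emph{$t$-pair for $h$} consists of two prefixes $u^+\approx u^-$ that contain this value of $h$, have all tags zero, end after exactly $t$ rounds, and have counters $\xi_t=2^t$ and $\xi_t=-2^t$, respectively. By \eqref{eq:transfer}, the prefixes
\[
v\,z_0\,0\,v\,v'\,h\qquad\text{and}\qquad v'\,z_0\,0\,v\,v'\,h
\]
form a $0$-pair. There is no $r$-pair, since padding it would give two histories in one state whose values of $f$ differ by $H$. So for some $t\in\{1,\dots,r\}$ there is a $(t-1)$-pair $u_h^+,u_h^-$ for $h$, but no $t$-pair.

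We claim that
\begin{equation}\label{eq:stuck}
Q_1(u_h^-\alpha z)\ne Q_1(u_h^-\alpha'z)
\end{equation}
for all $\alpha,\alpha',z\in\{0,1\}^b$ with $\alpha\ne\alpha'$. If equality held, then \eqref{eq:transfer} and $u_h^+\approx u_h^-$ would give
\[
u_h^+\alpha z\;\approx\;u_h^-\alpha z\;\approx\;u_h^-\alpha'z\;\approx\;u_h^+\alpha'z.
\]
Choose $\beta$ with $\langle\alpha,\beta\rangle\ne\langle\alpha',\beta\rangle$. By \eqref{eq:counter}, the prefixes $u_h^+\alpha z0\beta$ and $u_h^+\alpha'z0\beta$ have counters $2^t$ and $-2^t$ in some order. They would form a $t$-pair, which proves the claim.

At least $m^3/r$ values of $h$ share the same $t$. For these values, consider the states $Q_1(u_h^-\alpha z)$ over all $\alpha$ and $z$. The counter of $u_h^-$ is $-2^{t-1}$, so the residual of $F_1$ at $u_h^-\alpha z$ determines $(h,z)$. By \eqref{eq:transfer}, different pairs $(h,z)$ give different states. For a fixed pair $(h,z)$, different values of $\alpha$ give different states by \eqref{eq:stuck}. Hence
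\[
M\ge\frac{m^32^{2b}}{r}=\frac{2^bK}{r}>\frac{2^bK}{L},
\]
a contradiction.
\end{IEEEproof}

We can now complete the reduction.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(1)]
Suppose a polynomial time $(s,B)$-approximation algorithm exists. For each $\Lambda\in\{1,2,4,\dots,m\}$, build $f$, realize it by Lemma \ref{lem:realize}, and run the algorithm. Among all the resulting colorings $x\mapsto Q_0(xz_0)$, keep a proper one with the fewest colors.

Let $\chi$ be the chromatic number of $\Gamma$, and consider the run with $\chi\le\Lambda<2\chi$. By Proposition \ref{prop:yes}, the output has at most $2^9BLK\le2^bK/L$ states. Its stretch is at most $s$, so $f$ varies by at most $2s<H$ on each state. Proposition \ref{prop:no} gives a proper coloring with at most $2^{b+1}\chi$ colors. By \eqref{eq:params} and $r\ge2$, we have $2^{b+1}\le2m^{1/8}$. Zuckerman's theorem now implies $\mathrm P=\NP$.
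\end{IEEEproof}

\begin{remark}
For the threshold test, the result holds even if the output is only required to keep the distributions in each state within total variation distance $s\varepsilon$. In the Appendix, $\varepsilon$ corresponds to a difference of $5/2$ in $f$. This weaker requirement thus bounds the variation of $f$ on a state by $5s/2+o(1)<H$, which is all that Proposition \ref{prop:no} uses.
\end{remark}

\section{A Region Growing Algorithm for the Relaxed Problem}\label{sec:alg}

We return to a general alphabet and fix an integer $1\le b\le L$. The algorithm builds partitions of $\A^i$ for increasing $i$, and merges classes only when $i$ is a multiple of $b$. The merging step is Awerbuch's region growing \cite{A85}, and its repeated use on contracted clusters follows \cite{AGLP89,AKPW95}. The additional difficulty here is that a state must record the classes of all suffixes of a history at once. The losses at the $L$ lengths multiply, and a single cut could be paid for at $b$ consecutive lengths. We prevent this by attaching a key to each word and clustering separately for each key.

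\subsection{Representatives and Keys}

Define the distance between the futures of two histories by
\[
D(w,w')=\max_{v\in\A^*}d(w\cdot v,w'\cdot v).
\]
This satisfies the triangle inequality. Only words with $|v|<L$ matter, so $D$ is computable in polynomial time. As in the standard approach to the $k$-center problem \cite{HS86}, greedily choose a maximal set $Z\subseteq W$ whose elements are pairwise at distance $D>1$. By maximality, each $w$ has a \emph{representative} $\rho(w)\in Z$ with $D(w,\rho(w))\le1$.

\begin{lemma}\label{lem:net}
$|Z|\le\OPT$.
\end{lemma}
\begin{IEEEproof}
If $w\equiv w'$ in an optimal partition, then $w\cdot v\equiv w'\cdot v$ for every $v$, so $D(w,w')\le1$. Thus no state contains two elements of $Z$.
\end{IEEEproof}

Call a word $u$ \emph{periodic} if, for some $1\le p\le b$, we have $u_j=u_{j+p}$ whenever both symbols exist. Every word of length at most $b$ is periodic, and so is every contiguous subword of a periodic word. Let $\key(u)$ be the longest periodic suffix of $u$. This is the state of an Aho--Corasick automaton \cite{AC75} for the periodic words. Histories have at most $L(q+\dots+q^b)\le2Lq^b$ different keys.

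\begin{lemma}\label{lem:key}
Keys have the following properties.
\begin{enumerate}
\item $\key(ua)$ is determined by $\key(u)$ and $a$.
\item $\key(\suf_i(u))$ is determined by $\key(u)$ and $i$.
\item Let $|u|\ge i$ and $1\le|v|\le b$. If $\suf_i(u)$ and $\suf_i(uv)$ have the same key $\kappa$, then $|\kappa|=i$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If $u'a$ is a periodic suffix of $ua$, then $u'$ is a periodic suffix of $u$ and hence a suffix of $\key(u)$. So $\key(ua)=\key(\key(u)a)$, which proves (1). For (2), the key of $\suf_i(u)$ is the suffix of $\key(u)$ of length $\min\{i,|\key(u)|\}$.

In (3), the word $\kappa v$ is a suffix of $uv$ that both begins and ends with $\kappa$. It therefore has period $|v|$. If $|\kappa|<i$, its last $|\kappa|+1$ symbols form a periodic suffix of $\suf_i(uv)$ longer than $\kappa$, a contradiction.
\end{IEEEproof}

\subsection{Cells and Traces}

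A \emph{cell} is a triple $X=(z,\kappa,v)$, with $z\in Z$, $\kappa$ a key and $v\in\A^b$, for which
\[
W_X=\{w\in W:\rho(w)=z,\ \key(w)=\kappa\}
\]
is nonempty. There are at most $2Lq^{2b}|Z|$ cells. Every history has the form $w\cdot v$ with $|v|=b$, so the sets $W_X\cdot v$ cover $W$.

A \emph{checkpoint} is a positive multiple of $b$ that is at most $L$. For a cell $X$, a checkpoint $i$ and $1\le t\le b$, define the \emph{trace}
\[
S(X,i,t)=\{\suf_i(wv_1\cdots v_t):w\in W_X\}\subseteq\A^i.
\]
We regard traces with different indices as different, so each cell has $b\lfloor L/b\rfloor\le L$ traces.

By Lemma \ref{lem:key}(1) and (2), all words in a trace have the same key. Call the trace \emph{open} if this key is shorter than $i$. A trace that is not open consists of a single word. By Lemma \ref{lem:key}(3), \emph{a cell has at most one open trace with a given checkpoint and key}.

On $\A^i$ we use the distance
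\[
d_i(u,u')=\max_{x\in\A^{L-i}}d(ux,u'x).
\]
Then $d_{i+1}(ua,u'a)\le d_i(u,u')$ and $d_L=d$. Any two elements of $W_X$ satisfy $D\le2$, so every trace at checkpoint $i$ has $d_i$-diameter at most $2$.

\subsection{Merging Classes}

Put $\Omega=6Ln^3$ and $R=1+\lfloor\log_{1+1/L}\Omega\rfloor=O(L^2)$. We need region growing in the following form.

\begin{lemma}\label{lem:grow}
Consider a hypergraph with nonempty edges, possibly repeated, whose rational weights $\omega(E)\ge1$ sum to at most $\Omega$. In polynomial time its vertices can be partitioned into clusters so that any two vertices of a cluster are joined by a path of at most $2R$ edges, and
\[
\sum_E\omega(E)N(E)\le(1+1/L)\sum_E\omega(E),
\]
where $N(E)$ is the number of clusters meeting $E$.
\end{lemma}
\begin{IEEEproof}
Let $U_0$ consist of one vertex. Obtain $U_{j+1}$ from $U_j$ by adding all vertices of the edges that meet $U_j$, and let $\mu_j$ be the total weight of those edges. Take the least $j$ with $\mu_{j+1}\le(1+1/L)\mu_j$. If $\mu_0=0$ then $j=0$. Otherwise $(1+1/L)^j\le\mu_j\le\Omega$. In either case $j+1\le R$.

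Make $U_{j+1}$ a cluster, delete its vertices from the hypergraph and from all edges, discard the edges that become empty, and repeat. The cluster meets edges of total weight $\mu_{j+1}$, and edges of total weight at least $\mu_j$ are discarded. Every edge is discarded exactly once, so summing over the clusters proves the inequality.
\end{IEEEproof}

\begin{algorithm}[htbp]
\footnotesize
\caption{-- Unifilar Partition by Region Growing}
\label{alg:grow}
\textbf{Input:} Complete sequence $\mathbf y$; integers $1\le b\le L$\\
\textbf{Set-up:}
\begin{algorithmic}[1]
\STATE Compute $Z$, $\rho$, the cells and their traces.
\STATE Give each cell $X$ the weight $\omega_X=(1+1/L)^{j_X}$, where $j_X$ is its number of open traces.
\STATE Let $P_0$ be the one-class partition of $\A^0$.
\end{algorithmic}
\textbf{Clustering:}
\begin{algorithmic}[1]
\FOR{$i=1,\dots,L$}
  \STATE Set $P_i=\{Ua:U\in P_{i-1},\ a\in\A\}$.
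  \IF{$i$ is a checkpoint}
    \FOR{each key $\kappa$ of a word in $\A^i$ with $|\kappa|<i$}
      \STATE Form a hypergraph on the classes of $P_i$ with key $\kappa$. For each cell $X$ having a trace at $i$ with key $\kappa$, add an edge $E_X$ of weight $\omega_X$ consisting of the classes that meet this trace.
      \STATE Apply Lemma \ref{lem:grow} and merge the classes in each cluster.
      \STATE For each such $X$, multiply $\omega_X$ by $N(E_X)/(1+1/L)$.
    \ENDFOR
  \ENDIF
\ENDFOR
\end{algorithmic}
\textbf{Output:} Put $w\equiv w'$ if, for every $0\le i\le L$, the words $\suf_i(w)$ and $\suf_i(w')$ lie in the same class of $P_i$.
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm \ref{alg:grow} runs in polynomial time. It returns a unifilar partition with at most $6Lq^{2b}\cdot\OPT$ states and stretch at most $2(2R+1)^{\lfloor L/b\rfloor}$.
\end{theorem}
\begin{IEEEproof}
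\emph{The steps are well defined.} The key is constant on each class of $P_i$, by Lemma \ref{lem:key}(1) and because only classes with equal keys are merged. Each cell contributes at most one edge to each hypergraph. Hence, by Lemma \ref{lem:grow}, the weight update never increases $\sum_X\omega_X$. Initially $\omega_X\le(1+1/L)^L<3$, so at all times
\begin{equation}\label{eq:potential}
\sum_X\omega_X\le6Lq^{2b}|Z|\le\Omega.
\end{equation}
The weight of $X$ is divided by $1+1/L$ exactly $j_X$ times, so it never falls below $1$. Thus Lemma \ref{lem:grow} always applies. There are polynomially many cells and classes, and the weights have polynomial bit length, so the running time is polynomial.

\emph{The output is unifilar.} If $u$ and $u'$ share a class of $P_{i-1}$, then $ua$ and $u'a$ share a class of $P_i$. Since $\suf_i(w\cdot a)=\suf_{i-1}(w)a$, it follows that $w\equiv w'$ implies $w\cdot a\equiv w'\cdot a$.

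\emph{Stretch.} Let $\Delta_i$ be the largest $d_i$-diameter of a class of $P_i$. Then $\Delta_0=0$, and $\Delta_i\le\Delta_{i-1}$ when $i$ is not a checkpoint. At a checkpoint, two words in a merged class are connected through at most $2R+1$ old classes and $2R$ traces. Therefore $\Delta_i\le(2R+1)\Delta_{i-1}+4R$, or equivalently
\[
\Delta_i+2\le(2R+1)(\Delta_{i-1}+2).
\]
Every state lies in a class of $P_L$, and there are $\lfloor L/b\rfloor$ checkpoints. This gives the stated stretch.

\emph{Number of states.} Let $N(X,i,t)$ be the number of classes of $P_i$ that meet $S(X,i,t)$. It equals $1$ if the trace is not open. Hence the final weights are
\[
\omega_X=\prod_{i,t}N(X,i,t).
\]
Fix $X=(z,\kappa,v)$ and let $w\in W_X$. A suffix of $w\cdot v$ of length less than $b$ is determined by $v$. Any other suffix has length $i+j$, with $i$ a checkpoint and $0\le j<b$, and it equals
\[
\suf_i(wv_1\cdots v_{b-j})\;v_{b-j+1}\cdots v_b.
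\]
Its class in $P_{i+j}$ is determined by $v$ and the class in $P_i$ of the first factor. That factor belongs to $S(X,i,b-j)$. So at most $\omega_X$ states meet $W_X\cdot v$. These sets cover $W$, and the bound follows from \eqref{eq:potential} and Lemma \ref{lem:net}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(2)]
Bounded values of $L$ can be handled by exhaustive search. If $B\ge n$, return the partition into single histories. Otherwise run Algorithm \ref{alg:grow} with
\[
b=\left\lfloor\tfrac12\log_q\frac{B}{6L}\right\rfloor.
\]
Since $B\ge L^2$, we have $B/(6L)\ge\sqrt B/6$, and so $\frac15\log_qB\le b\le L$ for large $L$. The output has at most $B\cdot\OPT$ states. For large $L$ we also have $2(2R+1)\le L^3$. The logarithm of the stretch is then at most
\[
\frac{3L\log L}{b}\le\frac{CL\log L}{\log B}\le\log s,
\]
as required.
\end{IEEEproof}

\section{Comparing History Partitions with General Unifilar Machines}

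The lower bound uses \eqref{eq:shift}: once the bit $\sigma$ has left the window, the state cannot depend on it. A general unifilar machine is not subject to this restriction. We now show that it can do much better. The construction rounds to a representative after every symbol, in the manner of finite abstractions of stable control systems \cite{PGT08}.

\begin{theorem}\label{thm:general}
From a complete sequence one can construct in polynomial time a unifilar machine whose states are at most $\OPT$ of the histories, where state $z$ emits according to $\hat p(\cdot\mid z)$, with the following property. From any starting state, after reading any word that ends in a history $w$, the machine is in a state $z$ with $d(z,w)\le L$.
\end{theorem}
\begin{IEEEproof}
Take the state set $Z$, and let state $z$ move to $\rho(z\cdot a)$ on the symbol $a$. Lemma \ref{lem:net} bounds the number of states. Let $w=a_1\cdots a_L$, and let $z_0,\dots,z_L$ be the states visited while reading these last $L$ symbols. Put
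\[
w_i=z_i\cdot(a_{i+1}\cdots a_L),\qquad0\le i\le L.
\]
Then $w_0=w$ and $w_L=z_L$. Since $D(z_{i-1}\cdot a_i,z_i)\le1$, we have $d(w_{i-1},w_i)\le1$ for each $i$. Hence $d(w,z_L)\le L$.
\end{IEEEproof}

For the threshold test, this machine predicts every empirical next-symbol distribution to within $L\varepsilon$, and it has no more states than the exact solution of the integer program in \cite{PG15}. A history partition with the guarantee of Theorem \ref{thm:general} would have stretch at most $2L$. By Theorem \ref{thm:main}(1), finding one is $\NP$-hard even when $2^{cL/(2\log L)}$ times as many states are allowed. Table \ref{tab:summary} collects these consequences.

\begin{table}[htbp]
\centering
\caption{Consequences for Binary Data ($n=2^L$; Rounding Omitted)}
\label{tab:summary}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|l|}
\hline
Output & State factor & Tolerance factor & Complexity\\
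\hline\hline
Partition & $L^2$ & $2^{cL/(2\log L)}$ & $\NP$-hard\\
Partition & $2^{\sqrt{cL}}$ & $2^{\sqrt{cL}}$ & $\NP$-hard\\
Partition & $2^{cL/(2\log L)}$ & $2L$ & $\NP$-hard\\
\hline
Partition & $2^{\sqrt{CL\log L}}$ & $2^{\sqrt{CL\log L}}$ & Polynomial\\
Partition & $n^\delta$, fixed $\delta>0$ & $L^{C/\delta}$ & Polynomial\\
\hline
General & $1$ & $L$ & Polynomial\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Future Directions}

We have shown that, on complete data, the approximability of MSDpFSA is governed by the product of the logarithms of the state factor and the tolerance factor. The threshold lies between $cL$ and $CL\log L$. The lower bound applies to every polynomial time procedure that returns a unifilar partition of the histories of length $L$, whatever splitting or merging rule it uses. Theorem \ref{thm:general} suggests a practical response: keep unifilarity, but allow the state to depend on more than the last $L$ symbols.

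Several questions remain. We have not closed the factor $\log L$ between the two bounds. In particular, we do not know whether, for every $\delta>0$, a state factor $n^\delta$ can be achieved with constant stretch. We also do not know whether the factor $L$ in Theorem \ref{thm:general} is optimal. Our algorithms require every history to be observed, and sources with forbidden words call for a separate treatment. Finally, the hardness result concerns worst-case sequences. It would be useful to know how much of it remains for a typical sample from a source with few causal states.

\appendix[Proof of Lemma \ref{lem:realize}]

All error terms below are uniform in $f$ and in the histories as $L\to\infty$. We first treat Pearson's test, with critical value $\theta$. Put
\[
\eta=n^{-3},\qquad T=\lceil\theta/(12\eta^2)\rceil.
\]
Consider the Markov chain on $W$ that moves from $w$ to $w\cdot a$ with probability $p(a\mid w)$, where $p(1\mid w)=\frac12+\eta f(w)$. Each $L$-step transition probability is a product of $L$ numbers within $n^{-2}$ of $\frac12$, so it equals $(1+o(1))/n$. Hence the stationary distribution satisfies $\pi(w)=(1+o(1))/n$. It can be computed exactly by solving a rational linear system.

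The numbers $nT\pi(w)p(a\mid w)$ form a circulation on the arcs $w\to w\cdot a$. By the integrality theorem for network flows, we can round each of them up or down to obtain an integer circulation, in polynomial time. All of its values are positive. The multigraph with these arc multiplicities is therefore connected and Eulerian. Let $\mathbf y$ be the initial history of an Euler tour followed by the symbols read along the tour. Then $|\mathbf y|=O(n^7)$, and $\#(wa)$ is the multiplicity of the corresponding arc. Thus $\mathbf y$ is complete, and
\begin{align*}
N_w:=\#(w0)+\#(w1)&=(1+o(1))T,\\
\hat p(1\mid w)&=\tfrac12+\eta f(w)+O(\eta^2).
\end{align*}

Let $\Delta=|f(w)-f(w')|$, and let $\bar p=\frac12+o(1)$ be the pooled frequency of the symbol $1$ after $w$ and $w'$. Pearson's statistic is
\begin{multline*}
\frac{N_wN_{w'}}{N_w+N_{w'}}\cdot\frac{(\hat p(1\mid w)-\hat p(1\mid w'))^2}{\bar p(1-\bar p)}\\
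=(1+o(1))\,\frac{\theta\,(\Delta+o(1))^2}{6}.
\end{multline*}
For large $L$ this is below $\theta$ when $\Delta\le2$ and above $\theta$ when $\Delta\ge3$.

On binary data, the square of the normalized Kolmogorov--Smirnov statistic is $\bar p(1-\bar p)=\frac14+o(1)$ times Pearson's statistic. For critical value $\theta'$, the same construction therefore works with $\theta=4\theta'^2$. For the threshold test, take $\theta=1$ and $\varepsilon=5\eta/2$.\hfill$\blacksquare$

\end{document}
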